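# Exact minimax exponents for multiplicative bias correction with multivariate bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative bias correction (MBC) replaces the differences in higher order kernel estimators by products and quotients of non-negative ones. We determine how far this principle reaches on orthants and cubes, for densities of known Hölder smoothness $\beta\ge2$ that need not be bounded away from zero. We admit all estimators built from non-random, non-negative kernels by a bounded number of rounds of polynomially long sums, products, quotients and powers, provided that relative errors are amplified by a factor of at most $n^{o(1)}$. At a point on a face of codimension $k$, the best worst-case mean squared error in this class is $n^{-\rho+o(1)}$, where
$$\rho=\min\Big\{\frac{2\beta}{2\beta+d},\ \frac{4}{d+k+2}\Big\}.$$
In particular, for $\beta=4$ the familiar MBC exponent $8/(8+d)$ is attainable uniformly in the density if and only if $d+2k\le4$. We also find, up to logarithms, the trade-off between error and amplification. The mean integrated squared error over the unit cube suffers no loss: a multiplicative estimator attains the minimax rate for all $\beta\ge2$ and $d$.

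*Keywords:* Bias correction, Minimax rates, Multivariate density estimation, Subtraction-free computation

## 1. Introduction

Two multiplicative bias correction ("MBC") techniques are in common use for reducing the bias of a kernel density estimator while keeping it non-negative. They are due to Terrell and Scott (1980, "TS") and Jones et al. (1995, "JLN"). If $\hat f_b(x)=n^{-1}\sum_iK_{b,x}(X_i)$ is based on a non-negative kernel and $0<c<1$, they read
$$\hat f_{TS}(x)=\hat f_b(x)^{\frac1{1-c}}\,\hat f_{b/c}(x)^{-\frac c{1-c}},\qquad \hat f_{JLN}(x)=\hat f_b(x)\,\frac1n\sum_{i=1}^n\frac{K_{b,x}(X_i)}{\hat f_b(X_i)}.$$
Hirukawa (2010) and Hirukawa and Sakudo (2014) combined them with asymmetric kernels. Funke and Kawka (2014) treated $d$-dimensional bounded data and obtained the rate $n^{-8/(8+d)}$ for the mean squared error (MSE) at interior points and for the mean integrated squared error (MISE). Igarashi and Kakizawa (2020a,b) revisited the variance of the JLN estimator and developed univariate corrections of arbitrary order.

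These results suggest that products and quotients can do whatever a higher order kernel can do. However, they are expansions for a fixed density with $f(x)>0$, and their constants contain negative powers of $f$. Uniform results are scarcer. Giné and Sang (2010) reach the minimax rate with a non-negative variable bandwidth estimator, on sets where $f$ is bounded away from zero. Bertin et al. (2023) and Ouimet (2026) show that uncorrected Dirichlet and Gamma kernel estimators are not minimax beyond smoothness two, and the latter leaves the corrected estimators open. We are not aware of a lower bound that covers multiplicative corrections as a class.

We prove such a bound and construct an estimator that matches it up to logarithms. In the MISE, multiplicative corrections can match every higher order kernel. In the MSE, they can match its exponent exactly when $\beta(d+k-2)\le2d$, where $k$ is the number of coordinates of $x$ on the boundary. With four derivatives this already fails at the corner of a quadrant, and it fails at interior points as soon as $d\ge5$. No choice of kernels or deterministic bandwidths, and no fixed number of iterations, repairs this.

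The reason is the following. Where $f$ is very small, multiplying $f(x)$ by ten need only change the density by a tiny relative amount at the places where data are observed. A difference of two kernel estimators can magnify such a change. We show that nested sums, products and quotients cannot. This is a real-valued form of the coin problem for Boolean circuits of bounded depth (Shaltiel and Viola, 2010; Cohen et al., 2014), and we borrow the method of random restrictions from that literature. The idea of studying computations without subtraction comes from algebraic complexity; see Fomin et al. (2016).

Section 2 defines the class and the new estimator and states the rates. Section 3 draws the consequences for the JLN and TS estimators, and Section 4 concludes. The Appendix contains the proofs.

## 2. Nonparametric MBC estimation

### 2.1. Definition of the class of MBC estimators

Let $X_1,\dots,X_n$ be independent with density $f$ on $S=S_1\times\dots\times S_d$, where each $S_l$ is $[0,1]$ or $[0,\infty)$. We estimate $f$ on $W=[0,1]^d$. We call $l$ a *boundary coordinate* of $x$ if $x_l$ is an endpoint of $S_l$, and write $k=k(x)$ for the number of boundary coordinates.

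For $\gamma\ge1$, a map $\Phi:[0,\infty)^p\to[0,\infty)$ is called *$\gamma$-stable* if, for every $z\ge1$,
$$u_j/z\le v_j\le zu_j\ \text{ for all } j\quad\Longrightarrow\quad\Phi(v)\le z^\gamma\,\Phi(u).$$
A monomial $\prod_ju_j^{c_j}$ with real exponents, set to zero when it involves a division by zero, is stable with $\gamma=\max\{1,\sum_j|c_j|\}$. Sums, maxima, minima and the addition of a positive constant are $1$-stable.

**Definition 2.1.** A *formula of width $L$* is a finite rooted tree in which each vertex carries a non-negative statistic and a number called its *gain*. There are three types of vertices.

1. A leaf is an arbitrary non-negative function of at most $L$ of the observations. Its gain is $1$.
2. A sum vertex is a linear combination of at most $\exp(L)$ children with non-negative constant coefficients. Its gain is the largest gain of a child.
3. A stable vertex is a $\gamma$-stable function of at most $L$ children. The function may also depend on at most $L$ of the observations. Its gain is $\gamma$ times the largest gain of a child.

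All functions are measurable, and the indices of the observations used at a vertex are non-random. The class $\mathcal M(r,L,\kappa)$ consists of all estimators $T$ such that each $T(x)$, $x\in W$, is the root of a formula of depth at most $r$, width $L$ and gain at most $\kappa$. The formula may depend on $n$ and $x$ in any way.

The gain bounds the factor by which the formula amplifies relative errors. Table 1 lists some members of the class. The kernels are arbitrary non-negative functions, so all symmetric and asymmetric kernels with deterministic bandwidths are covered. Dividing by a quadrature sum with positive weights and at most $\exp(L)$ nodes adds two to the depth and doubles the gain. The last row shows that even subtraction is admitted, as long as the cancellation is limited.

**Table 1.** Members of $\mathcal M(r,L,\kappa)$ for $L\ge\max\{2,\log n\}$

| Estimator | Depth | Gain |
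|---|---|---|
| $\hat f_b$ | 1 | 1 |
| TS | 2 | $(1+c)/(1-c)$ |
| $\prod_{j\le L}\hat f_{b_j}^{\,c_j}$ with $\sum_jc_j=1$ | 2 | $\sum_j\lvert c_j\rvert$ |
| JLN | 4 | 2 |
| JLN correction applied $j$ times | $3j+1$ | $2^j$ |
| $\max\{A-B,A/\gamma\}$ for non-negative kernel sums $A,B$ | 2 | $2\gamma$ |

### 2.2. Definition of the new estimator

Fix $\beta\ge2$ and $\kappa\ge1$, and put
$$h=n^{-1/(2\beta+d)},\qquad\Lambda=\lceil\log^2n\rceil,\qquad M=\lceil\kappa\rceil\Lambda .$$
Let $\mathcal P$ be the space of polynomials in $d$ variables of degree less than $\beta$, and let $\nu$ be its dimension. To each $x\in W$ we attach finitely many non-random *windows*. Window $j$ consists of a set $E_j\subset W$, a radius $h_j$, and a signed kernel $K_j$ that vanishes outside $E_j$. There are two kinds.

*Box windows.* Fix a polynomial $\varphi$ with $\int_0^1t^i\varphi(t)\,dt=\mathbf 1(i=0)$ for all integers $0\le i<\beta$. Let $b_1,\dots,b_d$ be powers of two in $[1/(2n),1/2]$. Take the box with these side lengths that has a vertex at $x$ and extends towards the centre of $W$. Its kernel is $\prod_lb_l^{-1}\varphi(|y_l-x_l|/b_l)$ and its radius is $\max_lb_l$. The cube with side in $(h/2,h]$ receives the index $j=0$.

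*Layer windows.* These are needed only for the MISE. For a Borel set $E\subset W$ of volume $|E|>0$, let
$$E^*=\Big\{x\in E:\ |p(x)|\le\frac{2\nu}{|E|}\int_E|p|\ \text{ for all }p\in\mathcal P\Big\}.$$
By the Hahn–Banach theorem, each $x\in E^*$ has a kernel $K$ on $E$ with $|K|\le2\nu/|E|$ and $\int Kp=p(x)$ for all $p\in\mathcal P$. To ensure measurability in $x$, all points of $E^*$ in one cell of a grid of mesh $1/n$ share the kernel of one of them. To *peel* $E$ means to give each point of the layer $E^*$ this window, with set $E$ and radius $h$, then to replace $E$ by $E\setminus E^*$, and to continue as long as $|E|\ge1/n$.

Let $\mathcal P_n\subset\mathcal P$ consist of the polynomials with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. Partition $W$ into equal cubes $Q$ with side in $[h/2,h]$. For every $Q$ and every $p\in\mathcal P_n$, peel each of the following sets that has volume at least $1/n$:
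$$Q\cap\{p\le h^\beta\},\qquad Q\cap\{2^{i-1}h^\beta<p\le2^ih^\beta\},\quad1\le i\le\log_2n.\tag{2.1}$$

Each $x$ receives at most one layer window for each $p$, and hence polynomially many windows in total. All kernels satisfy $|K_j|\le\Gamma/|E_j|$ for a constant $\Gamma=\Gamma(\beta,d)$.

With $\lambda_j=\Gamma\Lambda/(n|E_j|)$, we form the positive kernel sums
$$A_j=\lambda_j+\frac1n\sum_{i=1}^nK_j^+(X_i),\qquad B_j=\lambda_j+\frac1n\sum_{i=1}^nK_j^-(X_i),$$
and from them
$$g_j=\frac{A_j}{\sum_{i=0}^{M-1}(B_j/A_j)^i},\qquad\omega_j=g_j\,(B_j/A_j)^M,\qquad\sigma_j=\sqrt{\lambda_j(A_j+B_j)}.$$
Summing the geometric series gives
$$g_j=A_j-B_j+\omega_j.\tag{2.2}$$
So $g_j$ is a multiplicative substitute for a higher order kernel estimator, and its excess $\omega_j$ can be computed multiplicatively as well. Put $e_0=h_0^\beta+\omega_0$ and $e_j=h_j^\beta+\sigma_j+\omega_j$ for $j\ne0$. The new estimator is
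$$\hat f_\kappa(x)=\frac{\sum_jg_j\,e_j^{-\Lambda}}{\sum_je_j^{-\Lambda}}.\tag{2.3}$$
It is strictly positive and never subtracts data-dependent quantities.

### 2.3. MSE and MISE convergence rates

We work under two assumptions.

**Assumption 1.** The density belongs to the Hölder class $\mathcal F$ with smoothness $\beta\ge2$ and radius $R$. That is, its partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $R$ on $S$, and those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$. The radius exceeds a sufficiently large constant $R_0(\beta,d)$.

**Assumption 2.** The parameters satisfy $r\ge1$, $L\ge\max\{2,\log n\}$ and $1\le\kappa\le n$.

Define $\varepsilon(D,m)=0$ for $D\le1$, and
$$\varepsilon(D,m)=\big(n\kappa^{D-1}\big)^{-1/(1+D+m/\beta)}\quad\text{for }D>1.$$
The cost of a limited gain at a point with $k$ boundary coordinates is
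$$\varepsilon_k=\max\Big\{\varepsilon\Big(\frac{d+k}2,0\Big),\ \varepsilon(k,d-k)\Big\}.$$

**Theorem 2.2.** *Under Assumptions 1 and 2 there are an absolute constant $C_0$ and a constant $c=c(\beta,d)>0$ such that, for all $n$, all $T\in\mathcal M(r,L,\kappa)$ and all $x\in W$,*
$$\sup_{f\in\mathcal F}MSE\big(T(x)\big)\ge c\Big(n^{-2\beta/(2\beta+d)}+L^{-C_0r^2}\varepsilon_{k(x)}^2\Big).$$
*The supremum may be restricted to strictly positive, infinitely differentiable densities.*

**Theorem 2.3.** *Under Assumptions 1 and 2, $\hat f_\kappa\in\mathcal M(4,\Lambda,24\kappa\Lambda^2)$ for large $n$. There is a constant $C=C(\beta,d,R)$ such that, for each $x\in W$ and all $n\ge n_0(x,\beta,d,R)$,*
$$\sup_{f\in\mathcal F}MSE\big(\hat f_\kappa(x)\big)\le C\Big(n^{-2\beta/(2\beta+d)}+\Lambda^2\varepsilon_{k(x)}^2\Big).$$
*With $\varepsilon_d$ in place of $\varepsilon_{k(x)}$, the bound holds with an $n_0$ that does not depend on $x$.*

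For fixed $r\ge4$, polylogarithmic $L\ge\Lambda$ and any gain between $24\Lambda^2$ and $n$, the two theorems determine the minimax MSE within the class up to logarithmic factors. Estimators of the usual MBC type correspond to a small gain. For $\kappa=1$ we have $\varepsilon_k^2=n^{-4/(d+k+2)}$ if $d+k>2$, and $\varepsilon_k=0$ otherwise. This gives the following corollary.

**Corollary 2.4.** *Under Assumption 1, fix $x\in W$ with $k$ boundary coordinates and let*
$$\rho=\min\Big\{\frac{2\beta}{2\beta+d},\ \frac4{d+k+2}\Big\}.$$
*Every sequence of estimators of bounded depth, with width and gain $n^{o(1)}$, has worst-case MSE at least $n^{-\rho-o(1)}$ at $x$. The estimator $\hat f_1$ has gain $O(\log^4n)$ and worst-case MSE $O(n^{-\rho}\log^4n)$. If $\beta(d+k-2)<2d$, its worst-case MSE is $O(n^{-2\beta/(2\beta+d)})$.*

The integrated error behaves differently.

**Theorem 2.5.** *Under Assumptions 1 and 2, and in particular for $\kappa=1$, we have for large $n$*
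$$\sup_{f\in\mathcal F}E\int_W\big(\hat f_\kappa(x)-f(x)\big)^2dx\le C(\beta,d,R)\,n^{-2\beta/(2\beta+d)}.$$

This is the classical minimax rate among all estimators (see Tsybakov, 2009, Chapter 2). It requires neither a lower bound on $f$ nor the integrability of expressions containing $1/f$.

**Remark 2.6.** The loss reappears in $L^p$ for large $p$. For $d\ge2$ and $p\ge1$, the proof of Theorem 2.2 shows that estimators of bounded depth, with width and gain $n^{o(1)}$, satisfy
$$\sup_{f\in\mathcal F}E\int_W|T-f|^p\ge n^{-(p+d)/(d+1)-o(1)}.$$
This is polynomially slower than the minimax rate $n^{-p\beta/(2\beta+d)}$ whenever $p(\beta d-\beta-d)>d(2\beta+d)$.

## 3. Performance of the JLN and TS estimators

### 3.1. Densities with four derivatives

Table 2 evaluates Corollary 2.4 for the smoothness considered by Funke and Kawka (2014).

**Table 2.** Best MSE exponents for $\beta=4$ under the restrictions of Corollary 2.4

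| $d$ | All estimators | $k=0$ | $k=1$ | $k=2$ | $k=d$ |
|---|---|---|---|---|---|
| 1 | 8/9 | 8/9 | 8/9 | – | 8/9 |
| 2 | 4/5 | 4/5 | 4/5 | **2/3** | **2/3** |
| 3 | 8/11 | 8/11 | **2/3** | **4/7** | **1/2** |
| 4 | 2/3 | 2/3 | **4/7** | **1/2** | **2/5** |
| 5 | 8/13 | **4/7** | **1/2** | **4/9** | **1/3** |

Note: Bold entries fall short of the unrestricted minimax exponent.

By Table 1, the JLN and TS estimators cannot exceed these exponents. The same holds when the JLN correction is iterated $o(\sqrt{\log n/\log\log n})$ times. This does not contradict expansions for a fixed density with $f(x)>0$. It shows that, in the bold cases, the rate $n^{-8/(8+d)}$ cannot be made uniform over $\mathcal F$ within the class.

The theorems also give the gain that is needed to remove the loss. Suppose that $\beta(d-1)>d$, that the depth is bounded and that the width is $n^{o(1)}$. Solving $\varepsilon_d\le h^\beta$ shows that the smallest gain which allows the minimax exponent on all of $W$ is
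$$\kappa=n^{\frac{\beta d-\beta-d}{(d-1)(2\beta+d)}+o(1)}.$$
For bivariate data and $\beta=4$ this is $n^{1/5+o(1)}$.

### 3.2. A Gamma mixture example

The obstruction is already present in a model with one parameter. On $[0,\infty)^d$ with $d\ge2$, consider
$$f_a(y)=\frac{a+y_1+\dots+y_d}{a+d}\,\exp(-y_1-\dots-y_d),\qquad a>0.$$
A direct calculation gives $f_a(0)=d+1-E[X_{11}+\dots+X_{1d}]$. A sample mean and a single subtraction therefore estimate $f_a(0)$ with MSE $O(1/n)$, uniformly in $a$.

For $x=0$, the two densities that produce the term $\varepsilon_d$ in the proof of Theorem 2.2 belong to this family. Hence every estimator covered by Corollary 2.4 has worst-case MSE at least $n^{-2/(d+1)-o(1)}$ on it, even if the estimator is designed for this family alone.

## 4. Conclusion

Within the class of Definition 2.1, multiplicative corrections of bounded depth and small gain can replace higher order kernels in the MISE. In the MSE they reach the same exponent exactly when $\beta(d+k-2)\le2d$. Beyond this threshold a polynomial amount of cancellation is necessary. Where uniform accuracy in regions of low density matters, non-negativity is then better enforced afterwards, for example as in Glad et al. (2003).

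The results have limits. The estimator (2.3) uses the value of $\beta$ and polynomially many windows. It establishes what is attainable, and we make no claim about its performance in small samples. The lower bound does not cover bandwidths selected by cross-validation. The sharp logarithmic factors and a matching upper bound in Remark 2.6 remain open.

## 5. Appendix

We begin with the lower bound, which rests on two lemmas about functions of $n$ bits.

A *restriction* $\rho$ fixes some of the bits and leaves the others free. We identify it with the corresponding subcube. A *$q$-random* restriction independently leaves each bit free with probability $q$, and otherwise fixes it by a fair coin. A *term* is a conjunction of literals in distinct variables. A *tree* is a decision tree with real values at its leaves.

The first lemma is a version of Håstad's (1986) switching lemma for non-negative sums. Its proof adapts Razborov's encoding argument in the form given by Thapen (2022). A version for maxima appears in Raskhodnikova and Yaroslavtsev (2012).

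**Lemma 5.1.** *Let $G=\sum_Tc_T\mathbf 1_T$ be a finite sum with $c_T>0$, in which each term has at most $t$ literals, $t\ge1$. Let $\rho$ be $q$-random with $0<q\le1$, and let $s\ge1$ be an integer. With probability at least $1-2^{-s}$, there is a tree $\tilde G$ of depth less than $s$ such that $|G-\tilde G|\le40qt\,G$ on $\rho$.*

*Proof.* Put $\eta=40qt$. If $\eta\ge1$, take $\tilde G=0$. So assume $\eta<1$.

Let $\mu(\rho)$ be the total weight of the terms not falsified by $\rho$. Let $\mu^\circ(\rho)$ be the total weight of the *open* terms, which are those neither falsified nor satisfied. Call $\rho$ *settled* if $\mu^\circ(\rho)\le\eta\mu(\rho)$. On a settled subcube, the constant $\mu-\mu^\circ$ lies between $(1-\eta)G$ and $G$. Let $H(\rho)$ be the least depth of a decision tree on $\rho$ whose leaves are all settled. It suffices to show that $P(H(\rho)\ge s)\le2^{-s}$.

For each $\rho$ with $H(\rho)\ge s$ we draw a random *history*, starting from $\rho_0=\rho$. At step $i$, choose an open term $T_i$ of $\rho_{i-1}$ with probability $c_{T_i}/\mu^\circ(\rho_{i-1})$. Let $V_i\ne\emptyset$ be its set of free variables. Let $\pi_i$ be the first assignment of $V_i$ for which $\rho_i=\rho_{i-1}\pi_i$ satisfies $H(\rho_i)\ge H(\rho_{i-1})-|V_i|$. Such an assignment exists, because one may query $V_i$ first and then continue optimally. Stop at the first $p$ with $v=|V_1|+\dots+|V_p|\ge s$. For $i\le p$ we have $H(\rho_{i-1})>0$. Hence $\rho_{i-1}$ is unsettled, and step $i$ is well defined.

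Let $\pi_i'$ be the assignment of $V_i$ that agrees with $T_i$, and put
$$\tau_i=\rho\,\pi_1\cdots\pi_i\,\pi'_{i+1}\cdots\pi'_p,\qquad0\le i\le p.$$
Then $\tau_{i-1}$ satisfies $T_i$ and extends $\rho_{i-1}$, so that
$$\mu^\circ(\rho_{i-1})>\eta\mu(\rho_{i-1})\ge\eta\mu(\tau_{i-1})>0.$$
Moreover $P(\rho)=z^vP(\tau_0)$ with $z=2q/(1-q)$. Since $v\ge s$, the joint probability of $\rho$ and its history is at most
$$2^{-s}P(\tau_0)\prod_{i=1}^p\frac{c_{T_i}(2z)^{|V_i|}}{\eta\,\mu(\tau_{i-1})}.\tag{5.1}$$

The restriction $\tau_0$ and the sequence $(T_i,V_i,\pi_i)_{i\le p}$ determine $\rho$. Also, $\tau_i$ arises from $\tau_{i-1}$ by overwriting $V_i$ with $\pi_i$. For fixed $\tau_{i-1}$, sum the $i$-th factor of (5.1) over all terms $T_i$ that it satisfies, all non-empty sets $V_i$ of variables of $T_i$, and all $2^{|V_i|}$ assignments $\pi_i$. Since $4zt\le\eta/4$, the result is at most
$$\frac{(1+4z)^t-1}{\eta}\le\frac{\exp(\eta/4)-1}\eta\le\frac12.$$
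We sum (5.1) successively over the steps $p,\dots,1$, then over $\tau_0$, and then over $p$. This gives $P(H(\rho)\ge s)\le2^{-s}\sum_{p\ge1}2^{-p}=2^{-s}$. □

The second lemma applies Lemma 5.1 at all scales simultaneously. This is what makes the bound linear in the gain at every depth.

**Lemma 5.2.** *There is an absolute constant $C_1$ with the following property. Let $F$ be a formula in $n$ bits with depth at most $r$, width $L\ge\max\{2,\log n\}$ and gain at most $\kappa$. Let $w$ be uniform on $\{0,1\}^n$, and obtain $w'$ by overwriting each bit independently with $1$ with probability $\delta\le L^{-C_1r^2}/\kappa$. Then*
$$P\big(F(w')\le2F(w)\big)\ge0.98.$$

*Proof.* The formula has at most $N=2\exp(rL)$ vertices. Put
$$I=\lceil\log_2(100n)\rceil,\qquad s=\lceil\log_2(200N(I+1)^2)\rceil,$$
$$t_j=2(I+1)s(2L)^j,\qquad t=t_r,\qquad\Theta=2000(I+1)t.$$
We have $I+1\le6L$ and $L\le s=O(rL)$. Thus $800\,t\,\Theta^r\le L^{C_1r^2}$ for an absolute constant $C_1$.

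Let $U_1,\dots,U_n$ be independent, uniform on $[0,1]$ and independent of $w$. Let $\rho_i$ leave free the bits whose $U$-value is at most $2^{-i}$, and fix the others as in $w$. Given $\rho_0,\dots,\rho_l$, the restriction $\rho_i$ with $i\ge l$ is $2^{l-i}$-random on $\rho_l$.

Call a function $G\ge0$ *$(t',\eta)$-simple at time $i$* if some tree $G_i$ of depth at most $t'$ satisfies $e^{-\eta}G\le G_i\le e^\eta G$ on $\rho_i$. We always select this tree as a function of $\rho_i$.

*Claim.* With probability at least $0.99$, every vertex of height $j$ and gain $g$ is $(t_j,\Theta^jg2^{-i})$-simple at all times $0\le i\le I$ with $\Theta^jg2^{-i}\le1$.

We argue by induction on the height. A leaf is computed exactly by a tree of depth at most $L$. At a $\gamma$-stable vertex, we evaluate the trees of the children and query the bits on which the function depends. This takes depth at most $Lt_{j-1}+L\le t_j$, and it multiplies the logarithmic error by at most $\gamma$.

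Now let $G=\sum_mG^m$ be a sum vertex, with the coefficients absorbed into the children. Put $\eta_i=\Theta^{j-1}g2^{-i}$. Let $i_0$ be the first time with $\eta_{i_0}\le1$, so that $\eta_{i_0}>1/2$. By induction, all children are $(t,\eta_l)$-simple at the times $i_0\le l\le I$. Define
$$\Delta_{i_0}^+=\sum_mG^m_{i_0},\qquad\Delta_{i_0}^-=0,\qquad\Delta_l^\pm=\sum_m\big(G^m_l-G^m_{l-1}\big)^\pm\quad(l>i_0).$$
On $\rho_l$, each $\Delta_l^\pm$ is a non-negative combination of terms with at most $2t$ literals, and it is determined by $\rho_0,\dots,\rho_l$. From $|G_l^m-G^m|\le2\eta_lG^m$ and $\eta_{i_0}>1/2$ we get
$$\Delta_l^\pm\le6\eta_lG\ \text{ on }\rho_l,\qquad\Big|G-\sum_{l=i_0}^i(\Delta_l^+-\Delta_l^-)\Big|\le2\eta_iG\ \text{ on }\rho_i.$$

For $i_0\le l\le i\le I$, apply Lemma 5.1 to $\Delta_l^\pm$, conditionally on $\rho_0,\dots,\rho_l$. Except with probability $2^{-s}$, a tree of depth less than $s$ approximates $\Delta^\pm_l$ on $\rho_i$ with error at most
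$$40\cdot2^{l-i}\cdot2t\cdot6\eta_lG=480\,t\,\eta_iG.$$
The signed sum of these trees has depth at most $2(I+1)s\le t_j$. It differs from $G$ by at most $\theta G$, where $\theta=1000(I+1)t\eta_i$. If $2\theta=\Theta^jg2^{-i}\le1$, it therefore lies between $e^{-2\theta}G$ and $e^{2\theta}G$, as required.

An application of Lemma 5.1 fails if the trees defining $\Delta_l^\pm$ exist but the approximating tree at time $i$ does not. There are at most $2N(I+1)^2$ such events, each of probability at most $2^{-s}$. This proves the claim.

Finally, realise $w'$ by overwriting the bits whose $U$-value is at most $\delta$. Let $i$ be minimal with $\Theta^r\kappa2^{-i}\le1/4$. Then $\delta2^i\le1/(100t)$. If $i>I$, then $\delta\le1/(100n)$, and $w'=w$ with probability at least $0.99$.

If $i\le I$, then with probability at least $0.99$ the root is $(t,1/4)$-simple at time $i$, with a tree $F_i$. Both $w$ and $w'$ lie in $\rho_i$. Given $\rho_i$ and $w$, each free bit is overwritten with probability $\delta2^i$. So the path of $w$ in $F_i$ meets an overwritten bit with probability at most $0.01$. Outside these two exceptional events,
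$$F(w')\le e^{1/4}F_i(w')=e^{1/4}F_i(w)\le e^{1/2}F(w).\qquad\square$$

*Proof of Theorem 2.2.* In this proof $c$ and $C$ depend only on $\beta$ and $d$. Put $\delta=L^{-C_1r^2}/\kappa$.

*Step 1: from coins to densities.* Suppose that two densities satisfy $|f_1-f_0|\le\delta f_0$. Then $f_0\mp(f_1-f_0)/\delta$ are densities. Draw independent samples $(Y_i^0)_{i\le n}$ and $(Y_i^1)_{i\le n}$ from them, in this order. With $w$ and $w'$ as in Lemma 5.2, $(Y_i^{w_i})$ is a sample from $f_0$ and $(Y_i^{w_i'})$ is a sample from $f_1$. Given the $Y$'s, each $T(z)$ is a formula in the bits with unchanged depth, width and gain. Hence, for all $z\in W$ and $y\ge0$,
$$P_{f_1}\big(T(z)\le2y\big)\ge P_{f_0}\big(T(z)\le y\big)-0.02.\tag{5.2}$$

*Step 2: three densities.* Let $\alpha_l=1$ for the boundary coordinates of $x$ and $\alpha_l=2$ for the others. Let $J$ be either the set of all coordinates or the set of boundary coordinates. Put $D=\sum_{l\in J}1/\alpha_l$ and $m=d-|J|$. These are the two pairs $(D,m)$ in the definition of $\varepsilon_k$, and we may assume that $D>1$.

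Let $u$ be the density on $S$ proportional to $\exp(-\sum_ly_l)$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth and supported in $[-1/8,1/8]$, with $\chi_0(0)=1$. For a small constant $c_1>0$, define
$$a=c_1\big(n\delta^{1-D}\big)^{-1/(1+D+m/\beta)},\qquad\tau=20a/\delta,$$
$$\psi(y)=\sum_{l\in J}|y_l-x_l|^{\alpha_l},\qquad\chi(y)=\prod_{l\notin J}\chi_0\Big(\frac{y_l-x_l}{a^{1/\beta}}\Big).$$
Let $f_0,f_1,f_2$ be the densities proportional to
$$F_0=(\psi+a)u,\qquad F_1=F_0+20a\chi u\,\mathbf 1(\psi>\tau),\qquad F_2=F_0+20a\chi u.$$

The number $Z=\int\psi u$ lies between two positive constants, and $a\le c_1$. For small $c_1$, all three integrals $\int F_i$ therefore lie in $[Z,2Z]$. On $S$ the function $\psi$ is a polynomial, and $a\chi$ has bounded Hölder norm of order $\beta$. So $f_0$ and $f_2$ are smooth, strictly positive members of $\mathcal F$ if $R_0$ is large. The auxiliary density $f_1$ need not be smooth.

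From $F_0\le F_1\le(1+\delta)F_0$ we get $|f_1-f_0|\le\delta f_0$, so (5.2) applies.

In the coordinates from $J$, the set $\{\psi\le v\}$ has volume at most $Cv^D$. Since $D>1$, it follows that
$$\int\big(\sqrt{f_2}-\sqrt{f_1}\big)^2\le\frac4Z\int\frac{(F_2-F_1)^2}{F_2}\le Ca^2\int_{\{\psi\le\tau\}}\frac\chi\psi\le Ca^{2+m/\beta}\tau^{D-1}\le\frac{Cc_1}n.$$
For small $c_1$, the laws of the sample under $f_1$ and $f_2$ are thus within $0.1$ in total variation.

*Step 3: the risk bound.* Let $z\in W$ satisfy $\psi(z)\le a$ and $\chi(z)=1$. Put $\theta=au(z)/Z\ge ca$. Then $f_0(z)\le2\theta$ and $f_2(z)\ge10\theta$. By (5.2) and Step 2,
$$P_{f_2}\big(T(z)\le6\theta\big)\ge P_{f_0}\big(T(z)\le3\theta\big)-0.12.$$
Consequently
$$P_{f_0}\big(|T(z)-f_0(z)|\ge\theta\big)+P_{f_2}\big(|T(z)-f_2(z)|\ge\theta\big)\ge0.88.\tag{5.3}$$
Take $z=x$. Since $a\ge c_1L^{-C_1r^2}\varepsilon(D,m)$, we obtain the second term of the bound, with $C_0=2C_1$.

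The first term is the classical two-point bound, which holds for all estimators. Compare $u$ with the density proportional to $u(y)\{1+c_1h^\beta\prod_l\chi_0((y_l-x_l)/h)\}$. Their values at $x$ differ by at least $ch^\beta$, and their squared Hellinger distance is at most $Cc_1^2/n$. □

For Remark 2.6, take $x=0$, so that $D=d$ and $\chi\equiv1$. Then integrate (5.3) over $\{z\in W:\sum_lz_l\le a\}$, which has volume $a^d/d!$.

We turn to the upper bounds. From now on constants may also depend on $R$, and $n$ is large. All kernels satisfy $\int|K_j|\le\Gamma$. They reproduce polynomials at $x$, or, for layer windows, at a point within distance $\sqrt d/n$ of $x$. Taylor's formula therefore gives
$$\Big|\int K_jf-f(x)\Big|\le Ch_j^\beta.$$

Write $\mu_j^\pm=\int K_j^\pm f$. Let $\Omega_x$ be the event that, for all windows at $x$ and both signs,
$$\Big|\frac1n\sum_iK_j^\pm(X_i)-\mu_j^\pm\Big|\le\sqrt{2\lambda_j\mu_j^\pm}+\lambda_j.$$
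By Bernstein's inequality, $P(\Omega_x^c)\le n^C\exp(-\Lambda)$. On $\Omega_x$ we have $\mu_j^+\le4A_j$ and $A_j\le2\mu_j^++3\lambda_j$, and likewise for $\mu_j^-$ and $B_j$. As $\lambda_j\le\sigma_j$, this yields
$$|A_j-B_j-f(x)|\le Ch_j^\beta+6\sigma_j.\tag{5.4}$$

**Lemma 5.3.** *If $\bar e(x)$ is non-random and $\min_je_j\le\bar e(x)$ on $\Omega_x$, then*
$$MSE\big(\hat f_\kappa(x)\big)\le C\big(h^{2\beta}+\bar e(x)^2\big).$$

*Proof.* By (2.2) and (5.4), on $\Omega_x$ we have $|g_j-f(x)|\le Ce_j$ for $j\ne0$. Also $|g_0-f(x)|\le e_0+|A_0-B_0-f(x)|$. If $N\le\exp(\Lambda)$ is the number of windows, Hölder's inequality gives
$$\frac{\sum_je_j^{1-\Lambda}}{\sum_je_j^{-\Lambda}}\le N^{1/\Lambda}\Big(\sum_je_j^{-\Lambda}\Big)^{-1/\Lambda}\le3\min_je_j.$$
Thus $|\hat f_\kappa(x)-f(x)|\le|A_0-B_0-f(x)|+C\bar e(x)$ on $\Omega_x$. The linear estimator $A_0-B_0$ has MSE at most $C(h^{2\beta}+(nh^d)^{-1})\le Ch^{2\beta}$. Finally, $\hat f_\kappa(x)\le\max_jA_j\le n^C$ always holds, so $\Omega_x^c$ contributes $o(1/n)$. □

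**Lemma 5.4.** *Suppose that $f\le C_2v$ on $E_j$, where $v\le\kappa(f(x)+\xi)$ and $\xi>0$. Then on $\Omega_x$,*
$$\sigma_j\le C\big(\sqrt{\lambda_jv}+\lambda_j\big),\qquad\omega_j\le C\big(\xi+h_j^\beta+\sigma_j\big)+1/n.$$
*Moreover, $\omega_j\le1/n$ if $f(x)\ge C_3(\xi+h_j^\beta+\sigma_j)$. The constants $C$ and $C_3$ depend on $C_2$.*

*Proof.* We drop the index $j$, except in $h_j$. We have $A+B\le2\int|K|f+6\lambda\le C(v+\lambda)$, which gives the bound on $\sigma$.

If $B\le A$, the definition of $\omega$ gives $\omega\le A/M$. If $B>A$, then $g\le A/M$, and (2.2) gives $\omega\le A/M+B-A$. Using $M\ge\kappa$, $f(x)\ge0$ and (5.4), we find in both cases
$$\omega\le C\big(f(x)+\xi+h_j^\beta+\sigma\big).$$
This suffices unless $f(x)\ge C_3(\xi+h_j^\beta+\sigma)$. In that case, for large $C_3$, we have $A-B\ge f(x)/2$ and $A\le C\kappa f(x)$. Hence $B/A\le1-c/\kappa$, and
$$\omega\le A(B/A)^M\le C\kappa\exp(-c\Lambda)\le1/n.\qquad\square$$

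*Proof of Theorem 2.3.* The sums $A_j$ and $B_j$ have depth one and gain one. As functions of $(A_j,B_j)$, the quantity $g_j$ is $2M$-stable and $e_j$ is $4M$-stable. So the summands in (2.3) are $6M\Lambda$-stable. Summing and dividing gives depth four and gain at most $12M\Lambda\le24\kappa\Lambda^2$.

By Lemma 5.3, it remains to show that on $\Omega_x$
$$\min_je_j\le C\big(h^\beta+\Lambda\varepsilon_k\big).\tag{5.5}$$

*Case 1: $f(x)\ge h$.* On $E_0$ we have $f\le f(x)+Ch\le Cf(x)$. Apply Lemma 5.4 with $v=f(x)$ and $\xi=h^\beta$. Since $\lambda_0\le C\Lambda h^{2\beta}$ and $\beta\ge2$, we have $\xi+h_0^\beta+\sigma_0=o(h)$. Hence $\omega_0\le1/n$ and $e_0\le Ch^\beta$.

*Case 2: $f(x)<h$.* Put
$$\xi=\max\{h^\beta,\varepsilon_k\},\qquad s=\xi^{1/\beta}\ge h,\qquad v=\min\{\kappa(f(x)+\xi),\,s\}.$$
Since $\varepsilon_k\le n^{-1/(d+1)}$, we have $s\to0$, and $v\ge\max\{f(x),\xi\}$. Take $n$ so large that $s\le1/2$ and that $x_l\pm s\in S_l$ for every coordinate $l$ that is not a boundary coordinate. With $\alpha_l$ as above, choose the box window whose sides satisfy
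$$\tfrac12\min\{s,v^{1/\alpha_l}\}<b_l\le\min\{s,v^{1/\alpha_l}\}.$$

We first show that $f\le Cv$ on this box. For a boundary coordinate, $b_l|\partial_lf(x)|\le Rv$. For any other coordinate we use the argument behind Glaeser's (1963) inequality. The gradient of $f$ is Lipschitz, and $f$ remains non-negative when $x_l$ is moved by $\pm b_l$. Therefore
$$b_l|\partial_lf(x)|\le f(x)+Cb_l^2\le Cv.$$
Since $\sum_lb_l^2\le dv$, Taylor's formula gives $f\le Cv$ on the box. So Lemma 5.4 applies.

For this window, $\lambda v\le C\Lambda\,\phi(v)/n$, where
$$\phi(v)=\frac v{\prod_l\min\{s,v^{1/\alpha_l}\}}=\begin{cases}v^{1-(d+k)/2},&0<v\le s^2,\\ v^{1-k}s^{-(d-k)},&s^2\le v\le s.\end{cases}$$
Thus $\phi(v)=v^{1-D}\xi^{-m/\beta}$, where $(D,m)$ is one of the two pairs defining $\varepsilon_k$.

If $D\le1$, then $k\le1$ and $\phi$ is non-decreasing on $[v,s]$. In this case, and also if $v=s$,
$$\phi(v)/n\le\phi(s)/n=s^{1-d}/n\le h^{2\beta+1}.$$
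Otherwise $D>1$ and $v\ge\kappa\xi$, so that
$$\frac{\phi(v)}n\le\frac{(\kappa\xi)^{1-D}\xi^{-m/\beta}}n=\xi^2\Big(\frac{\varepsilon(D,m)}\xi\Big)^{1+D+m/\beta}\le\varepsilon_k^2.$$
Hence $\lambda v\le C\Lambda(h^{2\beta+1}+\varepsilon_k^2)$. Dividing by $v\ge\xi$ gives $\lambda\le C\Lambda(h^{\beta+1}+\varepsilon_k)$. The radius of the window is at most $s$, so Lemma 5.4 yields (5.5).

For the uniform statement, repeat the argument with $\alpha_l=1$ for all $l$. This replaces $k$ by $d$ and needs no condition on the position of $x$. □

*Proof of Theorem 2.5.* We first show that $|E^*|\ge|E|/2$. By Auerbach's lemma, $\mathcal P$ with the norm of $L^1(E)$ has a basis $p_1,\dots,p_\nu$ of unit vectors whose coordinate functionals have norm one. Thus
$$|p(x)|\le\sum_{i=1}^\nu|p_i(x)|\int_E|p|\qquad\text{for all }p\in\mathcal P.$$
By Markov's inequality, $\sum_i|p_i|\le2\nu/|E|$ on at least half of $E$, which proves the assertion. Each set in (2.1) therefore splits into at most $1+\log_2n$ layers and a remainder of volume less than $1/n$.

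Fix $f\in\mathcal F$. For each cube $Q$, rounding the coefficients of a Taylor polynomial gives a $p\in\mathcal P_n$ with $|f-p|\le Ch^\beta$ on $Q$. For large $n$, the sets (2.1) of this $p$ partition $Q$. If $x$ and $y$ lie in the same set, then
$$f(y)\le2f(x)+Ch^\beta.\tag{5.6}$$
In this way $W$ is partitioned into at most $Ch^{-d}\Lambda$ layers and remainders.

Put $\zeta=h+\Lambda\varepsilon_d$. By the uniform version of (5.5), $\min_je_j\le C\zeta$ on $\Omega_x$ for every $x\in W$. On a remainder we take $\bar e=C\zeta$. Its contribution to $\int\bar e^2$ is at most $C\zeta^2/n$.

Now let $x$ lie in a layer $E^*$, and put $\lambda=\Gamma\Lambda/(n|E|)$. If $f(x)\ge h$, then $e_0\le Ch^\beta$ by Case 1 above. If $f(x)<h$, then (5.6) allows us to apply Lemma 5.4 to the layer window, with $\xi=h^\beta$ and $v=f(x)+h^\beta\le2h$. This gives $\min_je_j\le C(h^\beta+\sqrt{\lambda h}+\lambda)$. Combining it with the bound $C\zeta$, we obtain in both cases
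$$\min_je_j^2\le C\big(h^{2\beta}+\lambda h+\min\{\lambda,\zeta\}^2\big)\le C\big(h^{2\beta}+\lambda\zeta\big)=:\bar e(x)^2.$$
The integral of $\lambda$ over the layer is at most $\Gamma\Lambda/n$, however small the layer is. Summing over all layers and remainders yields
$$\int_W\bar e^2\le Ch^{2\beta}+Ch^{-d}\Lambda\cdot\frac{\Lambda\zeta}n=Ch^{2\beta}\big(1+\Lambda^2\zeta\big).$$
Since $\zeta\le h+\Lambda n^{-1/(d+1)}$, we have $\Lambda^2\zeta\to0$. Lemma 5.3 completes the proof. □
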